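\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\V}{\mathcal{V}}

\title{Polylogarithmic Regret without Regularization\\ in Every Zero-Sum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious play needs only best responses, but it can approach equilibrium at an arbitrarily slow polynomial rate. Whether a variant of it can match the fast rates of regularized learning in general zero-sum games has been open. We give one fixed sequence of recency weights, all between $1$ and $16/15$, such that best responding to the weighted history has total regret $(\log T)^{O(1)}$ in every finite zero-sum game. The empirical strategies therefore have duality gap $\tilde O(1/T)$, with game-dependent constants. The weights depend on neither the game nor the horizon. The game may be degenerate, ties may be broken adversarially, and best responses may be inexact or delayed by a bounded amount. We also show that constant regret is impossible for rules of this kind. In one $3\times2$ game, every weighting whose recency bonus fades has unbounded regret, and the growth is $\Omega(\log T)$ for optimistic fictitious play and for our rule.
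\end{abstract}

\section{Introduction}
Fictitious Play (FP) asks each player to best respond to the opponent's past actions \citep{brown}. It needs no step size, regularizer, or randomization, so it extends to games that are accessible only through a best-response oracle \citep{heinrich,vinyals}. Its weakness is speed. In a $d_X\times d_Y$ zero-sum game, the total regret after $T$ rounds is $O(T^{1-1/(d_X+d_Y-2)})$ \citep{robinson,shapiro}. The $O(\sqrt T)$ bound conjectured by \citet{karlin} holds for diagonal games with lexicographic tie-breaking \citep{alw21}, but it fails in general, with adversarial ties \citep{dp} and without them \citep{wang}. The convergence can even be slower than any prescribed polynomial rate \citep{alw26}.

Regularized learning is far faster. Once the players add a prediction of the next reward, the total regret stays bounded \citep{rs,syrgkanis}. The proofs rely on the stability that a regularizer provides, and a best response has no such stability. \citet{lpss} asked whether constant regret is attainable without regularization, by a variant of FP. They proved that Optimistic FP (OFP) attains it in $2\times2$ games with a unique interior equilibrium, and their experiments suggested the same for larger games.

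We study this question over all finite zero-sum games and obtain the following results.
\begin{itemize}
\item \textbf{Polylogarithmic regret is attainable in every game.} Multi-Horizon Fictitious Play (MHFP) predicts the rewards over many horizons at once and plays a pure best response. It has polylogarithmic total regret, with no assumption on the equilibria or on ties.
\item \textbf{Constant regret is not attainable with a fading recency bonus.} A single $3\times2$ game defeats every such rule, however ties are broken after the first round. On it, OFP and MHFP have regret $\Omega(\log T)$.
\item \textbf{The upper bound is robust.} It survives bounded errors in the best responses, bounded delays, and alternating updates. It also covers extensive-form and polymatrix zero-sum games.
\end{itemize}

\paragraph{Degenerate games:} The games to which best-response oracles are applied are rarely generic. The normal form of an extensive-form game, for example, often has a continuum of equilibria with different sets of best responses. This creates a difficulty that is absent from a $2\times2$ game with a unique interior equilibrium. The play can settle on a mixture that equalizes all equilibrium actions and still is not an equilibrium. An action outside every equilibrium then catches up, is played, and leaves a permanent increment of regret. Our lower bound shows that such episodes may have to recur forever. The main step of our upper bound controls their total cost.

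\paragraph{Prediction in learning in games:} Giving the prediction more weight than the update is known to help gradient methods under noise \citep{hsieh} and under delay \citep{faa25}. In particular, \citet{faa26} show that the damping in bilinear games grows with the prediction length, and they weigh it against the error caused by delay. We use the same kind of trade-off against the error caused by discontinuous best responses. Discounted averages serve as predictors in \citet{omega} and \citet{alm}. Among variants of FP, \citet{sa} respond to a derivative forecast in continuous time, with entropic smoothing. \citet{cloud} compute two best responses per round and obtain the rate $1/T$ on special families and Robinson's rate in general. \citet{ms} choose the averaging weights by a line search on the duality gap. Our weights are fixed in advance, and our guarantee is for the plain average of the actions played.

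\section{Zero-Sum Game}
Let $A\in[0,1]^{d_X\times d_Y}$. In round $t\ge1$, player X picks a row $i_t$, player Y picks a column $j_t$, and Y pays $A_{i_tj_t}$ to X. Each player then observes the payoffs of all of their own actions against the opponent's action.

\subsection{Total Regret}
As in \citet{lpss}, regret means the sum of the two players' regrets,
\begin{equation}
\Reg_T=\max_i\sum_{t=1}^TA_{ij_t}-\min_j\sum_{t=1}^TA_{i_tj}. \label{eq:reg}
\end{equation}
The duality gap of the empirical strategies is exactly $\Reg_T/T$.

\subsection{Notation}
We merge the two players. An \emph{action} is now a pair $a=(i,j)$, and there are $d=d_Xd_Y$ actions. Define
\[
M_{(i,j),(i',j')}=A_{ij'}-A_{i'j}.
\]
Then $M\in[-1,1]^{d\times d}$ and $M^{\top}=-M$. Let $e_t$ be the standard basis vector of $a_t=(i_t,j_t)$. We have
\[
\Reg_t=\max_aY_t(a),\qquad\text{where}\quad Y_t=\sum_{s=1}^tMe_s .
\]
A \emph{strategy} is a probability vector in $\mathbb R^d$. We write $z(B)=\sum_{a\in B}z(a)$ and $\Delta x_t=x_{t+1}-x_t$. Inequalities between vectors are coordinatewise. Since $\ip{y}{My}=0$, every $y\ge0$ satisfies $\max_a(My)(a)\ge0$.

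\paragraph{Remark:} The upper bound uses only that $M$ is skew-symmetric and bounded. It therefore applies to two-player zero-sum extensive-form games through their normal form. It also applies to zero-sum polymatrix games with utilities $U_i$, after rescaling $M_{ab}=\sum_iU_i(a_i,b_{-i})$. This matrix is skew-symmetric because the total utility vanishes at $a$, at $b$, and at their midpoint.

\section{Algorithm}
\subsection{MHFP}
For $l=1,2,\dots$, define the horizons, coefficients, and discount factors
\[
n_l=2^{4^l},\qquad \pi_l=16^{-l}=(\log_2n_l)^{-2},\qquad \beta_l=1-1/n_l .
\]
An observation of age $k\ge0$ receives the weight
\[
w(k)=1+\sum_{l\ge1}\pi_l\beta_l^{\,k}\in[1,16/15].
\]
For $t\ge0$, the players choose
\begin{equation}
i_{t+1}\in\arg\max_i\sum_{s=1}^tw(t-s)A_{ij_s},\qquad
j_{t+1}\in\arg\min_j\sum_{s=1}^tw(t-s)A_{i_sj}. \tag{MHFP}
\end{equation}
Equivalently, $a_{t+1}$ is a largest coordinate of the score vector $\sum_{s\le t}w(t-s)Me_s$. A run has \emph{tolerance} $\zeta_0\ge0$ if the score of $a_{t+1}$ is always within $\zeta_0$ of the largest score.

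\paragraph{Connection to FP and OFP:} FP is the same rule with $w\equiv1$. OFP has $w(0)=2$ and $w(k)=1$ for $k\ge1$.

\paragraph{Interpretation:} Consider the moving averages
\begin{equation}
v^l_t=\frac1{n_l}\sum_{s=1}^t\beta_l^{\,t-s}e_s,\qquad\text{which satisfy}\quad v^l_t\ge0,\quad \|v^l_t\|_1\le1,\quad n_l\Delta v^l_t=e_{t+1}-v^l_t. \label{eq:v}
\end{equation}
The score vector equals $Y_t+\sum_l\pi_ln_lMv^l_t$. Here $n_lMv^l_t$ forecasts the total reward of the next $n_l$ rounds from roughly the last $n_l$ rounds. MHFP adds a small multiple of each forecast to the cumulative reward, so the players need not know which horizon suits the game.

\section{Regret of MHFP}
We state the two main theorems here. The first is proved in \S\ref{sec:proof} and the second in Appendix~\ref{app:lower}.

\subsection{Polylogarithmic Regret in Every Game}
\begin{theorem}[Upper Bound]\label{thm:upper}
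For every $A\in[0,1]^{d_X\times d_Y}$ and $\zeta_0\ge0$, there is a constant $C$ such that every run of MHFP with tolerance $\zeta_0$ satisfies
\[
\Reg_T\le C+(\log T)^{c}\quad\text{for all }T\ge1,\qquad\text{where }c=d\,2^{d+5}.
\]
\end{theorem}

\paragraph{Connection to prior research:} The theorem applies to all of the games on which FP is slow \citep{dp,wang,alw26}. Changing each weight of FP by less than $7\%$ thus turns an arbitrarily slow polynomial rate into $\tilde O(1/T)$. Unlike the bounds of \citet{lpss} and the fast rates of \citet{cloud}, it restricts neither the size nor the structure of the game.

\paragraph{Role of the tolerance:} Every score changes by at most $2$ per round. If the players observe each other with arbitrary delays of at most $m$ rounds, the run therefore has tolerance $O(m)$. Alternating updates and fixed prior beliefs also give bounded tolerance. So does replacing $\beta_l$ by $1$ whenever $n_l\ge T^2$. Hence $O(\log\log T)$ running sums per action suffice for $T$ rounds.

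\subsection{Impossibility of Constant Regret}
Consider the game
\[
A^\circ=\begin{pmatrix}0&0\\1&-3\\1-4\sqrt2&1\end{pmatrix}.
\]
Rescaling it affinely into $[0,1]$ preserves best responses and multiplies the regret by a constant.

\begin{theorem}[Lower Bound]\label{thm:lower}
In $A^\circ$, suppose that $j_{t+1}\in\arg\min_j\sum_{s\le t}w_{t,s}A^\circ_{i_sj}$, where the weights satisfy
\[
g(k):=\sup_{t-s\ge k}|w_{t,s}-1|\longrightarrow0\quad(k\to\infty).
\]
Let X play any sequence with $i_1\ne1$, and let ties be broken arbitrarily. Then $\sup_T\Reg_T=\infty$. If $g(k)=O(1/\log^2k)$, then $\max_{t\le T}\Reg_t=\Omega(\log T)$.
\end{theorem}

The logarithmic bound covers OFP, any fixed optimism weight, and any fixed bonus of finite or exponentially decaying memory. It also covers MHFP, because the terms of $w(k)-1$ with $n_l\le\sqrt k$ sum to at most $e^{-\sqrt k}$ and the others sum to $O(1/\log^2k)$. All of these rules allow $i_1\neq1$, since every score is zero before the first round.

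\paragraph{Interpretation:} In equilibrium, X plays the first row and Y mixes both columns. But the first row gives Y no feedback, so Y eventually stays on one column. To move Y, player X must use another row, and each such round adds at least one unit of regret. A regularized learner can keep mixing without feedback, whereas a strict best response cannot.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof}
We analyze one horizon at a time. Fix a large index $J$ and put
\[
n=n_J,\qquad \pi=\sum_{l\ge J}\pi_l,\qquad \zeta=n^{1/4}=n_{J-1}.
\]
We will show that the regret stays below $n$ for $\exp(n^\alpha)$ rounds, where $\alpha=1/(8d\,2^d)$. Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $J\to\infty$, and their constants depend only on $M$. How large $J$ must be depends only on $M$ and $\zeta_0$.

In \S\ref{ss:energy}, we introduce an energy that bounds the regret. In \S\ref{ss:error}, we bound the energy injected by switches between actions. In \S\ref{ss:damping}, we show that the prediction removes energy, down to a level that only non-equilibrium actions can move. In \S\ref{ss:comb}, we bound the total rise of the energy.

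\subsection{Analysis of Energy}\label{ss:energy}
Drop the horizons shorter than $n$ from the score, and define
\[
u_t=Y_t+\sum_{l\ge J}\pi_ln_lMv^l_t,\qquad \bar v_t=\sum_{l\ge J}\pi_lv^l_t,\qquad H_t=\ip{e_{t+1}}{u_t}+\zeta .
\]
The dropped terms change each score by at most $\sum_{l<J}\pi_ln_l\le\zeta/15$. For large $J$, the action $a_{t+1}$ therefore maximizes $u_t$ up to $\zeta$. Since $u_t$ is $M$ times a nonnegative vector,
\begin{equation}
0\le\max_au_t(a)\le H_t\le\max_au_t(a)+\zeta. \label{eq:H}
\end{equation}
By Eq.~\eqref{eq:v} and $\|\bar v_t\|_1\le\pi\le1/15$,
\begin{equation}
\Delta u_t=M\big((1+\pi)e_{t+1}-\bar v_t\big),\qquad \|\Delta u_t-Me_{t+1}\|_\infty\le2\pi,\qquad\|\Delta u_t\|_\infty\le2. \label{eq:du}
\end{equation}

\begin{lemma}[Scores Bound the Regret]\label{lem:score}
For every $t$, we have $\max_{s\le t}\Reg_s\le\max_{s\le t}H_s$.
\end{lemma}
\begin{proof}
Summation by parts gives
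\begin{equation}
n_lMv^l_s=Y_s-\sum_{r=1}^{s-1}(1-\beta_l)\beta_l^{\,s-1-r}Y_r , \label{eq:parts}
\end{equation}
where the coefficients of the $Y_r$ are nonnegative and sum to at most one. Let $(s,a)$ maximize $Y_s(a)$ over $s\le t$ and all actions. This maximum is nonnegative, so $(Mv^l_s)(a)\ge0$ for every $l$. Hence $Y_s(a)\le u_s(a)\le H_s$.
\end{proof}

Write $v_t=v^J_t$, and let $v^+_t=\bar v_t-\pi_Jv_t$ collect the longer horizons. The \emph{lag} of the recent play is
\begin{equation}
G_t=H_t-\ip{v_t}{u_t}=\sum_av_t(a)\big(H_t-u_t(a)\big)+(1-\|v_t\|_1)H_t. \label{eq:G}
\end{equation}
Every term on the right is nonnegative by Eq.~\eqref{eq:H}. Put $c_0=1+\pi-\pi_J\in[1,2]$ and $p=\pi_J/c_0$. The \emph{energy} and the \emph{overshoot} are
\[
L_t=H_t+pG_t\ \ge H_t,\qquad\qquad \xi_t=\ip{e_{t+2}-e_{t+1}}{u_{t+1}} .
\]

\begin{lemma}[Dynamics of Energy]\label{lem:energy}
Let $f_t=(1+\pi)e_{t+1}-\pi_Jv_t$. There is $\kappa\in(0,2]$, independent of $t$, such that
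\[
\Delta L_t=-\frac{p}{n-1}G_{t+1}+\mathrm{err}_t,\qquad
\mathrm{err}_t=\kappa\xi_t+\frac{p\zeta}{n-1}-\frac{\ip{f_t}{Mv^+_t}}{c_0}.
\]
\end{lemma}
\begin{proof}
We have $c_0L_t=(1+\pi)H_t-\pi_J\ip{v_t}{u_t}$ and $\Delta H_t=\xi_t+\ip{e_{t+1}}{\Delta u_t}$. Eq.~\eqref{eq:v} gives $\Delta v_t=(e_{t+1}-v_{t+1})/(n-1)$. Since $\ip{e_{t+1}}{u_{t+1}}=H_{t+1}-\zeta-\xi_t$,
\[
\ip{v_{t+1}}{u_{t+1}}-\ip{v_t}{u_t}=\ip{v_t}{\Delta u_t}+\frac{G_{t+1}-\zeta-\xi_t}{n-1}.
\]
Therefore
\[
c_0\Delta L_t=(1+\pi)\xi_t+\ip{f_t}{\Delta u_t}-\frac{\pi_J}{n-1}(G_{t+1}-\zeta-\xi_t).
\]
Now $\Delta u_t=M(f_t-v^+_t)$, so skew-symmetry gives $\ip{f_t}{\Delta u_t}=-\ip{f_t}{Mv^+_t}$. The claim follows with $\kappa=(1+\pi+\pi_J/(n-1))/c_0$.
\end{proof}

\paragraph{Interpretation:} In continuous-time FP, the largest cumulative reward is conserved \citep{harris}. In discrete time, each switch between actions can inject energy, which is the term $\kappa\xi_t$. The prediction supplies a damping term proportional to the lag.

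\subsection{Evaluation of Overshoot}\label{ss:error}
\begin{lemma}[Total Overshoot]\label{lem:over}
For every integer $N\ge1$, the sum of $\xi_t$ over any interval of at most $Nn$ rounds is at most $4\cdot3^dNn^{1-1/(4d)}$.
\end{lemma}

\noindent\textit{Proof Sketch.} Over $\sqrt n$ rounds, $\bar v_t$ barely moves, so the dynamics are FP with a constant drift and tolerance $\zeta$. Robinson's induction on the number of actions in use then applies. Appendix~\ref{app:over} gives the full proof. \qed

\subsection{Evaluation of Damping}\label{ss:damping}
By the theorem of \citet{tucker}, every skew-symmetric $M$ has a strategy $z^*$ with $Mz^*\le0$ such that every coordinate of $z^*-Mz^*$ is positive. Let $S$ be the support of $z^*$, and call the actions in its complement $S^c$ \emph{inessential}. Since $\ip{z^*}{Mz^*}=0$, the vector $Mz^*$ vanishes on $S$. Choose $\gamma\in(0,1]$ with $z^*\ge\gamma$ on $S$ and $Mz^*\le-\gamma$ on $S^c$.

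Call a strategy $q$ \emph{balanced} if it is supported on $S$ and $Mq$ vanishes on $S$. The balanced strategies form a polytope $P$ that contains $z^*$. They need not be equilibria, because $Mq$ may be positive on $S^c$. Let $\V$ be the vertex set of $P$. Each vertex is determined by its support, so $|\V|\le2^d$. Let $\nu$ be the smallest positive coordinate of a vertex.

We fix the following constants in order. They depend only on $M$.
\begin{enumerate}
\item[(C1)] Choose $\varepsilon\in(0,1)$ with the following property for all nonempty $Q\subseteq\V$ and all $B\subseteq S^c$. If some $q\in\conv Q$ has $Mq\ge-5\varepsilon$ on $B$, then some $q\in\conv Q$ has $Mq\ge0$ on $B$. This is possible because $\max_{q\in\conv Q}\min_{b\in B}(Mq)(b)$ takes finitely many values.
\item[(C2)] Put $\eta=\varepsilon/(3|\V|)$. By compactness, there is $\omega>0$ such that every strategy $z$ with $z(S^c)\le\omega$ and $|Mz|\le\omega$ on $S$ is within $\ell_1$-distance $\eta\nu/2$ of $P$.
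\item[(C3)] Choose an integer $N\ge\max\{2/(\gamma\omega),\,2/\varepsilon\}$, and put $\sigma=\gamma/(6(|\V|+1))$.
\end{enumerate}
We take $J$ so large that $\pi\le\min\{\varepsilon/2,\sigma\}$.

Let $m_t$ be the number of inessential actions among $a_1,\dots,a_t$, counted with repetition. We track their influence by a clock,
\[
\mu_0=0,\qquad \Delta\mu_t=2e_{t+1}(S^c)+\bar v_t(S^c)/\pi .
\]
Each $e_s$ has total weight one in $\sum_tv^l_t$, so $\mu_t\le3m_t$. For $q\in P$, let $h_t(q)=\ip{q}{u_t}$ be its score. By Eq.~\eqref{eq:du}, and because $Mq$ vanishes on $S$,
\begin{equation}
\Delta h_t(q)=-(1+\pi)(Mq)(a_{t+1})+\ip{Mq}{\bar v_t},\qquad |\Delta h_t(q)|\le\Delta\mu_t . \label{eq:h}
\end{equation}
Also, $h_t(q)\le H_t\le L_t$.

Divide time into windows with endpoints $t_k=kNn$. We abbreviate $L_{t_k}$, $\mu_{t_k}$, and $h_{t_k}$ by $L[k]$, $\mu[k]$, and $h[k]$, and we put $\mu[k,k']=\mu[k']-\mu[k]$. Let $z_k$ be the average of $e_s$ over $t_{k-1}<s\le t_k$. All remaining lemmas of this section assume that, for some $K\ge0$,
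\begin{equation}
H_t\le n\quad\text{for all }t\le t_K. \tag{$*_K$}\label{eq:hyp}
\end{equation}

\begin{lemma}[Recent Play Is Nearly Balanced]\label{lem:cover}
We have $m_{t_K}\le n/\gamma$, and $|Y_t|\le n/\gamma$ on $S$ for $t\le t_K$. For each $1\le k\le K$, there is a nonempty $Q_k\subseteq\V$ such that $z_k\ge(\eta/2)q$ for all $q\in Q_k$, and $z_k$ is within $\ell_1$-distance $\varepsilon$ of $\conv Q_k$.
\end{lemma}
\begin{proof}
Let $t\le t_K$. Lemma~\ref{lem:score} gives $Y_t\le n$, so
\[
\gamma m_t\le-\sum_{s\le t}(Mz^*)(a_s)=\ip{z^*}{Y_t}\le n .
\]
For $a\in S$, we get $0\le\ip{z^*}{Y_t}\le z^*(a)Y_t(a)+n$, and thus $Y_t(a)\ge-n/\gamma$.

It follows that $z_k(S^c)\le1/(\gamma N)$ and that $|Mz_k|\le2/(\gamma N)$ on $S$. By (C2) and (C3), $z_k$ is within $\eta\nu/2$ of a convex combination $\sum_{q\in\V}\lambda_qq$. Let $Q_k=\{q:\lambda_q\ge\eta\}$, which is nonempty since $\eta<1/|\V|$. If $q\in Q_k$ and $q(a)>0$, then $z_k(a)\ge\eta q(a)-\eta\nu/2\ge\eta q(a)/2$. Moving the weight of the other vertices onto $Q_k$ shifts the combination by at most $2\eta|\V|$. So the distance from $z_k$ to $\conv Q_k$ is at most $3\eta|\V|=\varepsilon$.
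\end{proof}

The next lemma says that the energy is pulled toward the score of every vertex used in the preceding window.

\begin{lemma}[Damping over a Window]\label{lem:damp}
There are $\delta=O(n^{1-1/(4d)})$ and $\rho\in(0,1)$ with $\delta>0$ and $1/\rho=O(\log^2n)$, both independent of $K$, such that
\begin{align}
L_t&\le L[k]+\delta+\pi\mu[k,k+1] &&(0\le k\le K,\ t_k\le t\le t_{k+1}), \label{eq:I}\\
L[k+1]&\le(1-\rho)L[k]+\rho\big(h[k](q)+\mu[k,k+1]\big)+\delta+\pi\mu[k,k+1] &&(1\le k\le K,\ q\in Q_k). \label{eq:II}
\end{align}
\end{lemma}
\begin{proof}
We first bound $\mathrm{err}_t$. For $t\le t_{K+1}$, Lemma~\ref{lem:cover} gives $|Y_t|\le(1/\gamma+N)n$ on $S$. Since $n_l\ge n^4$ for $l>J$, Eq.~\eqref{eq:parts} gives $|Mv^+_t|=O(n^{-3})$ on $S$. On $S^c$ we have $|Mv^+_t|\le\pi$. Moreover, $\|f_t\|_1\le2$ and $\sum_{b\in S^c}|f_t(b)|\le\Delta\mu_t$. Hence
\[
|\ip{f_t}{Mv^+_t}|\le O(n^{-3})+\pi\Delta\mu_t .
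\]
The terms $p\zeta/(n-1)$ add up to at most $2N\zeta$ over a window. With Lemma~\ref{lem:over}, we obtain a positive $\delta=O(n^{1-1/(4d)})$ such that
\begin{equation}
\sum_{t=t'}^{t''-1}\mathrm{err}_t\le\delta+\pi\mu[k,k+1]\qquad\text{whenever }t_k\le t'\le t''\le t_{k+1},\ k\le K. \label{eq:err}
\end{equation}
Eq.~\eqref{eq:I} now follows from Lemma~\ref{lem:energy} and $G_{t+1}\ge0$.

Next, let $q\in Q_k$ and $t_k\le t\le t_{k+1}$. Since $(1-1/n)^n\ge1/4$,
\[
v_t\ge(1-1/n)^{2Nn}Nz_k\ge c_1q,\qquad c_1:=16^{-N}N\eta/2\le1 .
\]
By Eq.~\eqref{eq:G}, $G_t\ge c_1(H_t-h_t(q))$. Thus $L_t-h_t(q)\le(1/c_1+p)G_t\le2G_t/c_1$. By Eq.~\eqref{eq:h}, $h_t(q)\le h^*:=h[k](q)+\mu[k,k+1]$. Put $\chi=pc_1/(2(n-1))$. For $t_k\le t<t_{k+1}$, Lemma~\ref{lem:energy} gives
\[
(1+\chi)(L_{t+1}-h^*)\le L_t-h^*+\mathrm{err}_t .
\]
Iterating over the window, with $\rho=1-(1+\chi)^{-Nn}$, yields
\[
L[k+1]-h^*\le(1-\rho)(L[k]-h^*)+\sum_{t=t_k}^{t_{k+1}-1}(1+\chi)^{t-t_{k+1}}\mathrm{err}_t .
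\]
The coefficients in the last sum increase with $t$ and lie in $[0,1]$. The sum is therefore a nonnegative combination of suffix sums of $\mathrm{err}_t$, with total weight at most one. Applying Eq.~\eqref{eq:err} to each suffix proves Eq.~\eqref{eq:II}. Finally, $\rho\ge1-1/(1+\chi Nn)\ge pc_1/4$, and $p\ge(\log_2n)^{-2}/2$.
\end{proof}

Damping alone does not bound the energy, because inessential actions can raise the scores $h_t(q)$. However, after a long stretch that used only vertices in $Q$, they cannot soon raise the scores of all mixtures of $Q$.

\begin{lemma}[A Mixture Whose Score Barely Rises]\label{lem:mix}
Let $1\le k_0\le k\le k'\le K$ with $k'-k\le\varepsilon(k-k_0+1)$, and let $Q\subseteq\V$ contain $Q_{k_0},\dots,Q_k$. Then some $\bar q\in\conv Q$ satisfies
\[
h[k'](\bar q)\le h[k](\bar q)+\pi\mu[k,k'].
\]
\end{lemma}
\begin{proof}
Put $D=t_k-t_{k_0-1}\ge Nn$, so that $t_{k'}-t_k\le\varepsilon D$. Let $z$ be the average of $z_{k_0},\dots,z_k$. By Lemma~\ref{lem:cover}, $z$ is within $\varepsilon$ of some $q\in\conv Q$.

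Let $B$ be the set of inessential actions $b=a_{t+1}$ with $t_k\le t<t_{k'}$. For such $b$ and $t$, we have $u_t(b)=H_t-\zeta\ge-n$, and so $u_{t_k}(b)\ge-n-2\varepsilon D$. Also, $u_{t_{k_0-1}}(b)\le n$ by \eqref{eq:hyp}. Eq.~\eqref{eq:du} then gives
\[
D\,(Mz)(b)\ge u_{t_k}(b)-u_{t_{k_0-1}}(b)-2\pi D\ge-2n-2\varepsilon D-2\pi D\ge-4\varepsilon D .
\]
Hence $Mq\ge-5\varepsilon$ on $B$. By (C1), some $\bar q\in\conv Q$ has $M\bar q\ge0$ on $B$. As $M\bar q$ vanishes on $S$, we get $(M\bar q)(a_{t+1})\ge0$ for all $t_k\le t<t_{k'}$. Eq.~\eqref{eq:h} gives $\Delta h_t(\bar q)\le\bar v_t(S^c)\le\pi\Delta\mu_t$ for these $t$, and summing proves the claim.
\end{proof}

\subsection{Combination of Damping and Overshoot}\label{ss:comb}
We now bound the rise of the energy by induction on the number of vertices in use. Each additional vertex multiplies the additive error by only $O((1+\log K)\log^2n)$.

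\begin{lemma}[Rise of Energy]\label{lem:rise}
Let $K\ge1$. Define $E_0=0$ and, for $i\ge1$,
\[
\theta_i=\frac{2(E_{i-1}+\delta)}{\min\{\sigma,\rho\}},\qquad E_i=E_{i-1}+2\theta_i\,(1+\log_{1+\varepsilon}K).
\]
Let $1\le k_0\le k_1\le K$, and suppose that $Q=\bigcup_{k_0\le k<k_1}Q_k$ has at most $i$ elements. Then
\[
L[k_1]\le L[k_0]+(i+1)\sigma\mu[k_0,k_1]+E_i .
\]
\end{lemma}
\begin{proof}
If $i=0$, then $k_0=k_1$ because each $Q_k$ is nonempty. Let $i\ge1$ and write $\theta=\theta_i$. Call $k\in[k_0,k_1)$ \emph{tight} if $L[k]-h[k](q)\le\theta$ for all $q\in Q$. We walk from $k_0$ to $k_1$, making one of the following moves from the current index $k<k_1$.

\emph{Move from a tight index.} Let $k'\ge k$ be the last tight index with $k'-k\le\varepsilon(k-k_0+1)$, and move to $k'+1$. With $\bar q$ from Lemma~\ref{lem:mix},
\[
L[k']\le h[k'](\bar q)+\theta\le h[k](\bar q)+\pi\mu[k,k']+\theta\le L[k]+\pi\mu[k,k']+\theta .
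\]
By Eq.~\eqref{eq:I} and $\delta\le\theta$, the move raises $L$ by at most $\pi\mu[k,k'+1]+2\theta$. By the choice of $k'$, the number $k-k_0+1\in[1,K]$ grows by a factor above $1+\varepsilon$ between consecutive moves of this kind. So there are at most $1+\log_{1+\varepsilon}K$ of them.

\emph{Move from any other index.} Fix $q\in Q$ with $h[k](q)<L[k]-\theta$. Let $k'\in[k,k_1)$ be the first index such that $q\in Q_{k'}$ or $\mu[k,k'+1]>\theta/2$.

If there is no such index, move to $k_1$. The vertex $q$ is not used on the way, so by induction $L$ rises by at most $i\sigma\mu[k,k_1]+E_{i-1}$. This happens at most once.

Otherwise, move to $k'+1$. The vertex $q$ is not used at the indices in $[k,k')$, so by induction
\begin{equation}
L[k']\le L[k]+i\sigma\mu[k,k']+E_{i-1}. \label{eq:ind}
\end{equation}
If $\mu[k,k'+1]>\theta/2$, then $E_{i-1}+\delta\le\sigma\mu[k,k'+1]$. Eqs.~\eqref{eq:I} and \eqref{eq:ind}, with $\pi\le\sigma$, show that $L$ rises by at most $(i+1)\sigma\mu[k,k'+1]$. If instead $\mu[k,k'+1]\le\theta/2$, then $q\in Q_{k'}$, and Eq.~\eqref{eq:h} gives
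\[
h[k'](q)+\mu[k',k'+1]\le h[k](q)+\theta/2\le L[k]-\theta/2 .
\]
Eqs.~\eqref{eq:II} and \eqref{eq:ind} then give
\[
L[k'+1]\le L[k]+i\sigma\mu[k,k'+1]+E_{i-1}+\delta-\rho\theta/2\le L[k]+i\sigma\mu[k,k'+1].
\]
Summing over all moves proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We claim that, for all sufficiently large $J$, condition $(*_K)$ implies $(*_{K+1})$ whenever $K\le\exp(n^\alpha)$. Condition $(*_0)$ holds because $H_0=\zeta$.

Assume $(*_K)$. We have $L_0\le2\zeta$. Lemma~\ref{lem:cover} gives $\mu[K]\le3n/\gamma$ and $\mu[K+1]\le3(1/\gamma+N)n$. Since $\pi\to0$, Eq.~\eqref{eq:I} shows that $L$ rises by at most $o(n)$ within any one window up to time $t_{K+1}$. This settles the case $K=0$ and gives $L[1]=o(n)$.

For $K\ge1$, the recursion in Lemma~\ref{lem:rise} gives $E_i+\delta\le O(n^\alpha\log^2n)\,(E_{i-1}+\delta)$. Since $|\V|\le2^d$ and $\alpha2^d=1/(8d)$,
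\[
E_{|\V|}=O\big(n^{1-1/(8d)}(\log n)^{2^{d+1}}\big)=o(n).
\]
Apply Lemma~\ref{lem:rise} with $k_0=1$, $k_1=K$, and $i=|\V|$. For $t_K\le t\le t_{K+1}$, we obtain
\[
H_t\le L_t\le(|\V|+1)\,\sigma\cdot\frac{3n}{\gamma}+o(n)=\frac n2+o(n).
\]
The $o(n)$ term is uniform over $K\le\exp(n^\alpha)$ and over all runs. The claim thus holds for all $J\ge J_0$, where $J_0$ depends only on $M$ and $\zeta_0$.

Given $T$, take the least $J\ge J_0$ with $n_J^\alpha\ge\log T$. The claim and Lemma~\ref{lem:score} give $\Reg_T\le n_J$. Either $J=J_0$, or $n_J=n_{J-1}^4<(\log T)^{4/\alpha}$. The theorem follows with $C=n_{J_0}$ and $c=4/\alpha=d\,2^{d+5}$.
\end{proof}

\section{Discussion}
\paragraph{Gap between the two bounds:} For best responses with a fading recency bonus, the two theorems show that polylogarithmic regret is attainable in all games and constant regret is not. They do not determine the power of the logarithm. Our exponent grows exponentially with $d$, while the lower bound has exponent one. We do not know whether some weighting achieves $O(\log T)$ in every game.

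\paragraph{Dependence on the game:} The constant $C$ depends on the payoffs through $\gamma$, $\nu$, $\varepsilon$, and $\omega$, and it can be very large. Theorem~\ref{thm:upper} describes the growth in $T$ for each fixed game. It is not uniform over all games of a given size, and it makes no claim about practical horizons.

\paragraph{Total and individual regret:} We bound the sum of the regrets in self-play, which governs the convergence to equilibrium. We do not bound each player's regret separately. Like every deterministic rule that plays pure actions, MHFP can suffer linear regret against an adversary.

\paragraph{Conclusion:} A small, fixed reweighting of the history gives fictitious play the rate $\tilde O(1/T)$ in every finite zero-sum game. Predictions over long horizons provide the damping that is usually obtained with a regularizer. In degenerate games, some growth of the regret remains unavoidable for rules of this kind.

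\appendix

\section{Proof of Lemma \ref{lem:over}}\label{app:over}
The argument adapts the induction of \citet{robinson}. \citet{cloud} also observed that this induction tolerates perturbed best responses.

Say that $a_{t+1}$ is \emph{chosen at time} $t$, and write $X[t',t'']=\sum_{t=t'}^{t''-1}\xi_t$. Put $C_i=4(3^{i-1}-1)$, so that $C_1=0$ and $C_i=3C_{i-1}+8$. We prove the following statement by induction on $i\ge1$.

\begin{quote}
Let $\tau\in[\zeta,\sqrt n]$ be real and $0\le t''-t'\le\tau$. If at most $i$ distinct actions are chosen at the times in $[t',t'']$, then $X[t',t'']\le C_i\,\zeta^{1/i}\tau^{1-1/i}$.
\end{quote}

For $i=1$, every $\xi_t$ in the sum is zero. Let $i\ge2$ and $s=\zeta^{1/i}\tau^{1-1/i}\in[\zeta,\tau]$. Cut $[t',t'']$ into consecutive blocks of length $\lfloor s\rfloor$ that share their endpoints, the last block possibly being shorter. There are at most $3\tau/s$ blocks. Call a block \emph{full} if $i$ distinct actions are chosen in it. Let $r$ be the right endpoint of the last full block, or $r=t'$ if there is none.

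The blocks after $r$ are not full. Applying the induction hypothesis to each of them, with $s$ in place of $\tau$, gives
\[
X[r,t'']\le\frac{3\tau}{s}\,C_{i-1}\,\zeta^{1/(i-1)}s^{1-1/(i-1)}=3C_{i-1}s .
\]

It remains to show that $X[t',r]\le8s$ when $r>t'$. Every action $a$ chosen in $[t',r]$ is also chosen at some time $t$ of the last full block, and then $H_t-u_t(a)=\zeta$. By Eqs.~\eqref{eq:H} and \eqref{eq:du}, $H_r\le H_t+2s+\zeta$ and $u_r(a)\ge u_t(a)-2s$. Thus $H_r-u_r(a)\le2\zeta+4s\le6s$.

Let $z$ be the average of $e_{t+1}$ over $t'\le t<r$. Then $H_r\le\ip{z}{u_r}+6s$ and $H_{t'}\ge\ip{z}{u_{t'}}$. Since $\xi_t=\Delta H_t-\ip{e_{t+1}}{\Delta u_t}$,
\[
X[t',r]\le6s+\sum_{t=t'}^{r-1}\ip{z-e_{t+1}}{\Delta u_t}.
\]
By skew-symmetry, $\sum_t\ip{z-e_{t+1}}{Me_{t+1}}=(r-t')\ip{z}{Mz}=0$. We also have $\sum_t(z-e_{t+1})=0$, and Eq.~\eqref{eq:v} gives $\|\bar v_t-\bar v_{t'}\|_1\le2(t-t')/n$. Substituting Eq.~\eqref{eq:du}, we obtain
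\[
\sum_{t=t'}^{r-1}\ip{z-e_{t+1}}{\Delta u_t}=\sum_{t=t'}^{r-1}\ip{e_{t+1}-z}{M(\bar v_t-\bar v_{t'})}\le\sum_{t=t'}^{r-1}\frac{4(t-t')}{n}\le\frac{2\tau^2}{n}\le2 .
\]
So $X[t',r]\le8s$, which completes the induction.

Finally, $\sqrt n$ is an integer, so an interval of at most $Nn$ rounds splits into at most $N\sqrt n$ pieces of length at most $\sqrt n$. Take $i=d$ and $\tau=\sqrt n$. Each piece contributes at most $C_d\,n^{1/2-1/(4d)}$, and the lemma follows. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Fix $T$ and let $R=\max_{t\le T}\Reg_t$. Let $1=s_1<\dots<s_m\le T$ be the rounds in which X plays row 2 or row 3, and put $s_{m+1}=T$.

We first bound the regret from below in two ways. The first term of Eq.~\eqref{eq:reg} is nonnegative because row 1 is zero. Rows 2 and 3 have average entry at most $-1$, so $-\min_j\sum_{s\le t}A^\circ_{i_sj}$ is at least the number of times they have been played. Hence
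\[
1\le m\le R .
\]
Next, suppose that Y plays one column throughout rounds $s+1,\dots,t$. Some row earns $1$ against this column and at least $-5$ against the other. Therefore
\begin{equation}
\Reg_t\ge(t-s)-5s=t-6s. \label{eq:run}
\end{equation}

Choose $k$ with $g(k)<1/(2R^2)$. Let $1\le i\le m$ and $s_i+k\le t<s_{i+1}$. Suppose that rows 2 and 3 have been played $x$ and $y$ times by round $t$, so that $x+y=i$. The unweighted loss of column 1 minus that of column 2 is $4(x-\sqrt2\,y)$. Since $x^2-2y^2$ is a nonzero integer,
\[
4|x-\sqrt2\,y|=\frac{4|x^2-2y^2|}{x+\sqrt2\,y}\ge\frac{2\sqrt2}{R}.
\]
All $i$ of these rounds have age at least $k$. The weights thus change the difference by at most $4\sqrt2\,R\,g(k)<2\sqrt2/R$, which preserves its sign. So Y plays the same column in all of the rounds $s_i+k+1,\dots,s_{i+1}$. By Eq.~\eqref{eq:run},
\[
s_{i+1}\le6(s_i+k)+R ,
\]
and this holds trivially if $s_{i+1}\le s_i+k$. Iterating from $s_1=1$ gives
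\[
T\le6^{R}(1+2k+R).
\]
If $R$ stayed bounded as $T\to\infty$, then $k$ could be kept fixed, and this inequality would fail for large $T$. So the regret is unbounded. If $g(k)=O(1/\log^2k)$, we can take $k=e^{O(R)}$, and the inequality gives $\log T=O(R)$. \qed

\end{document}
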